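\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[cm]{fullpage}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tod}{\xrightarrow{\ d\ }}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{\sc Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{On estimators of the Hurst index when the solution of a fractional SDE\\ crosses a zero of the diffusion coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kubilius and Skorniakov proposed two estimators of the Hurst index $H$ of a stochastic differential equation whose diffusion coefficient does not vanish along the trajectory. We determine what happens when it does vanish. The first estimator then almost surely fails to converge to $H$, whatever the nature of the zero. At a simple zero it remains asymptotically normal, yet its limit points fill the interval $[H-\frac12,H]$. At a double zero where the drift has non-zero slope it tends to $\frac12$ in probability, for every $H$. For zeros of order $p$ we find the limit laws of both estimators, with transitions at $p+H=\frac94$ and $p+H=\frac52$, and we give a modification that removes these effects.

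\medskip\noindent{\small\emph{Keywords}: fractional Brownian motion, stochastic differential equation, Hurst index, degenerate diffusion coefficient, Diophantine approximation}
\end{abstract}

\section{Introduction}

The Hurst index of a fractional Brownian motion (fBm) is usually estimated from squared second order increments. When the noise is multiplicative, it is natural to divide each increment by its local scale first. This makes the limit law free of the coefficients of the model, but it also produces small denominators wherever the scale vanishes. We study these denominators for the stochastic differential equation (SDE)
\begin{equation}\label{e:sde}
X_t=\xi+\int_0^t f(X_s)\dd s+\int_0^t g(X_s)\dd B_s,\qquad t\in[0,T],
\end{equation}
where $T>0$ and $\xi\in\mathbb R$ are fixed, $B$ is an fBm with index $H\in(\frac12,1)$, and the last integral is pathwise.

Kubilius and Skorniakov \cite{KS} introduced two estimators of this kind. The first, $\widehat H^{(1)}_n$, divides by the known value $g^2(X_t)$. The second, $\widehat H^{(2)}_n$, divides by a local quadratic variation on a finer grid and does not use $g$. Both are strongly consistent and asymptotically normal provided that
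\begin{equation}\label{e:nondeg}
\sup_{t\in[0,T]}|g(X_t)|^{-1}<\infty\quad\text{a.s.}
\end{equation}
This condition can fail even for a linear equation, because the drift can carry the solution through a zero of $g$. We ask whether \eqref{e:nondeg} is necessary, and what the estimators do without it.

The answer depends on the mode of convergence. For the strong consistency of $\widehat H^{(1)}_n$, condition \eqref{e:nondeg} is necessary, with no assumption on the zeros of $g$. For asymptotic normality it is not. The two properties separate for an arithmetic reason. For a typical $n$, the crossing time is at distance of order $n^{-1}$ from the grid, but for infinitely many $n$ the distance is of order $n^{-2}$. For such $n$ a single term can outweigh the rest of the sum. The estimator $\widehat H^{(2)}_n$ is insensitive to these close approaches. At zeros of higher order, however, both estimators pick up the curvature due to the drift, and lose first normality and then consistency.

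We know of no earlier study of these estimators on trajectories that meet a zero of $g$. Berzin and Le\'on \cite{BL} divide by the process in the model $\mathrm dX=\mu\dd t+\sigma X\dd B$, and they exclude a crossing by a sign condition. Kubilius \cite{K} considers equations with positive solutions, and the noise in \cite{GIST} is additive. Estimators built from a ratio of two unweighted quadratic variations \cite{KM,Y} involve no division by $g$. They have a mixed normal limit at the rate $\sqrt n$ \cite{Y}, whereas $\widehat H_n^{(1)}$ has a normal limit at the rate $\sqrt n\ln n$.

Several of our tools are classical. Conditioning along a Cameron--Martin direction is the stratification method of \cite{DLS}. Lemma \ref{l:count} is the usual second moment argument of metric number theory \cite{Ha}. The asymptotic uniformity of a random time within its grid cell is used for jump times in \cite{JP}. One-way passage through zeros is well known for It\^o diffusions; see \cite{PDT} for a recent account.

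Section \ref{s:results} states the results and Section \ref{s:prelim} collects known facts. In Section \ref{s:first} we study crossing times and prove the necessity of \eqref{e:nondeg}. Section \ref{s:rest} treats zeros of finite order. Two examples are given in Section \ref{s:ex}.

\section{Main results}\label{s:results}

We write $x^+=\max(x,0)$, $\{x\}$ for the fractional part of $x$, and $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. Throughout the paper we assume the regularity conditions of \cite[Section 6.1]{KS}:

\medskip\noindent
$\mathbf{(A)}$\quad $f$ is Lipschitz, $g'$ is bounded and $\alpha$-H\"older for some $\alpha\in(\frac1H-1,1]$, and $g(\xi)\ne0$.

\medskip
Put $h=T/n$, $t_k=kh$, $c_H=4-2^{2H}$ and $D_\Delta X(t)=X_{t+\Delta}-2X_t+X_{t-\Delta}$. For $n>T$ the function $\varphi_n(x)=h^{2x}(4-2^{2x})$ is a decreasing bijection of $[0,1]$ onto $[0,3]$. We set $\varphi_n^{-1}(y)=0$ for $y>3$. Let $(k_n)$ be integers of at most polynomial growth with $k_n/(n\ln n)\to\infty$, and put
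\[
\eta=h/k_n,\qquad W_{n,k}=\sum_{|j|<k_n}\big(D_\eta X(t_k+j\eta)\big)^2 .
\]
The estimators of \cite{KS} are
\[
\widehat H^{(1)}_n=\varphi_n^{-1}\bigg(\frac1n\sum_{k=1}^{n-1}\frac{(D_hX(t_k))^2}{g^2(X_{t_k})}\bigg),\qquad
\widehat H^{(2)}_n=\frac12+\frac1{2\ln k_n}\ln\bigg(\frac2n\sum_{k=1}^{n-1}\frac{(D_hX(t_k))^2}{W_{n,k}}\bigg).
\]
Terms with a zero denominator are omitted. Let $\Omega^*$ be the event that $g(X_t)=0$ for some $t\in[0,T]$.

\begin{theorem}\label{t:nec}
Almost surely, $\widehat H^{(1)}_n\to H$ outside $\Omega^*$, and
\[
\liminf_{n\to\infty}\widehat H^{(1)}_n\le H-\tfrac12\quad\text{on }\Omega^*.
\]
Thus $\widehat H^{(1)}_n$ is strongly consistent if and only if \eqref{e:nondeg} holds. Moreover, $\pr(\Omega^*)>0$ if and only if the component of $\{g\ne0\}$ containing $\xi$ has a finite endpoint $z$ with $(z-\xi)f(z)>0$.
\end{theorem}

For exact results we specify the order of the zeros. Given zeros $\z=(z_1,\dots,z_r)$ of $g$, $r\ge1$, let $\Omega_\z$ be the event that the zeros visited by $X$ on $[0,T]$ are exactly $z_1,\dots,z_r$, in this order. If $g$ has only isolated zeros, countably many such events partition $\Omega^*$.

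\medskip\noindent
$\mathbf{(Z)}$\quad $\pr(\Omega_\z)>0$. For each $i$ there are $p_i\ge1$ and $\kappa_i>0$ such that $|g'(x)|\sim p_i\kappa_i|x-z_i|^{p_i-1}$ as $x\to z_i$. If $p_i>1$, then $f'(z_i)$ exists and is not zero.

\medskip
In particular $|g(x)|\sim\kappa_i|x-z_i|^{p_i}$. Put
\[
\pr_\z=\pr(\,\cdot\mid\Omega_\z),\qquad p=\max_ip_i,\qquad\gamma=p+H-2 .
\]

\begin{theorem}\label{t:as}
Assume $\mathbf{(Z)}$.

{\rm(i)} Let $\mathcal N\subset\mathbb N$ be infinite and let $\nu=\inf\{s>0:\sum_{n\in\mathcal N}n^{-s}<\infty\}$. Then $\pr_\z$-a.s. the set of limit points of $(\widehat H^{(1)}_n)_{n\in\mathcal N}$ is the interval $[\Psi(\nu),\Psi(0)]$, where
\[
\Psi(\theta)=\Big(H-\big(\gamma^++p\theta-\tfrac12\big)^+\Big)^+ .
\]
For simple zeros this interval is $[H-(\nu-\frac12)^+,H]$.

{\rm(ii)} If $p\le2$, then $\frac{\ln k_n}{\ln n}(\widehat H^{(2)}_n-H)\to(\gamma-\frac12)^+$ $\pr_\z$-a.s. If $p>2$, the lower limit of this sequence is at least $H-\frac12$ $\pr_\z$-a.s.
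\end{theorem}

To describe the limit laws, define the normalized errors
\[
e^{(1)}_n=2\ln n\,\big(H-\widehat H^{(1)}_n\big),\qquad e^{(2)}_n=2\ln k_n\,\big(\widehat H^{(2)}_n-H\big).
\]
Let $G,U_1,\dots,U_r$ be independent, with $G$ standard normal and each $U_i$ uniform on $(0,1)$. For $l=1,2$ and $p>1$ put
\[
\Lambda^{(l)}=\sum_{i:\,p_i=p}\lambda_i\sum_{k\in\mathbb Z}\frac1{\pi_l(k-U_i)},\qquad
\lambda_i=\frac{f'(z_i)^2|f(z_i)|^{2-2p}}{c_H\kappa_i^2T^{2\gamma}},
\]
where $\pi_1(y)=|y|^{2p}$ and $\pi_2(y)=\frac12\int_{y-1}^{y+1}|v|^{2p}\dd v$. Lemma \ref{l:cross} shows that $f(z_i)\neq0$. The constant $\sigma_H$ is given in Subsection \ref{s:fbm}.

\begin{theorem}\label{t:law}
Assume $\mathbf{(Z)}$. Under $\pr_\z$, for $l=1,2$,
\begin{align*}
\sqrt n\,e^{(l)}_n&\tod\sigma_HG&&\text{if }\ p+H<\tfrac94,\\
\sqrt n\,e^{(l)}_n&\tod\sigma_HG+\Lambda^{(l)}&&\text{if }\ p+H=\tfrac94,\\
n^{1-2\gamma}e^{(l)}_n&\tod\Lambda^{(l)}&&\text{if }\ \tfrac94<p+H<\tfrac52,\\
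e^{(l)}_n&\tod\ln(1+\Lambda^{(l)})&&\text{if }\ p+H=\tfrac52 .
\end{align*}
If $p+H>\frac52$, then $\widehat H^{(1)}_n\to(\frac52-p)^+$ in $\pr_\z$-probability.
\end{theorem}

Under $\pr_\z$ we therefore have the following necessary and sufficient conditions.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccc}
&strong consistency&weak consistency&$\sqrt n\,e_n^{(l)}\tod\sigma_HG$\\\hline
$\widehat H^{(1)}_n$&never&$p+H\le5/2$&$p+H<9/4$\\
$\widehat H^{(2)}_n$&$p+H\le5/2$&$p+H\le5/2$&$p+H<9/4$
\end{tabular}
\end{center}

The failure of $\widehat H^{(1)}_n$ is also visible at each single large $n$. At a simple zero the normal limit suggests a mean squared error of order $n^{-1}\ln^{-2}n$. The true error is larger by a factor of order at least $\sqrt n$.

\begin{theorem}\label{t:risk}
Assume $\mathbf{(Z)}$. There is $c>0$ such that $\E(\widehat H^{(1)}_n-H)^2\ge c\,n^{-1/(2p)}\ln^{-2}n$ for all large $n$.
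\end{theorem}

Strong consistency and normality can be restored without knowing the zeros or their orders. In either estimator, call an index \emph{small} if its denominator is at most $e^{-\sqrt{\ln n}}$ times the largest denominator. Let $I_n$ be the set of indices at distance more than $n/\ln^2n$ from every small index. Define $\widetilde H^{(l)}_n$ and $\widetilde e^{(l)}_n$ by replacing $\frac1n\sum_{k=1}^{n-1}$ with the average over $I_n$ (no change is made if $I_n$ is empty).

\begin{theorem}\label{t:trim}
Assume $\mathbf{(Z)}$; the condition on $f'$ may be dropped. For every $p$ and $l=1,2$, under $\pr_\z$, we have $\widetilde H^{(l)}_n\to H$ a.s. and $\sqrt n\,\widetilde e^{(l)}_n\tod\sigma_HG$.
\end{theorem}

\begin{remark}
Theorem 2.2 of \cite{KS} is stated with the factor $\ln(n/T)$. Its proof yields the factor $\ln k_n$ used here. The two agree asymptotically when $\ln k_n\sim\ln n$.
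\end{remark}

\section{Preliminaries}\label{s:prelim}

We take $B$ to be defined on $\mathbb R$. The number $\eps>0$ is arbitrarily small and $\beta=H-\eps$. We always require $3\eps<H-\frac12$ and $(1+\alpha)\beta>1$. The $\beta$-H\"older seminorm on an interval $J$ is denoted by $\|\cdot\|_J$. In pathwise estimates the positive constants $c,C$ may depend on the trajectory, and the relations $O_\omega$, $o_\omega$, $\asymp$ hold a.s. for large $n$, uniformly in $k$. Constants in bounds for probabilities are non-random.

\subsection{Facts on fBm}\label{s:fbm}

\noindent\emph{\textbf{Quadratic variation.}} Let $Y_{k,n}=D_hB(t_k)/(\sqrt{c_H}\,h^H)$ and $V_n=\frac1n\sum_{k=1}^{n-1}Y_{k,n}^2$. H\"older continuity gives $Y_{k,n}=O_\omega(n^\eps)$. It is known (see \cite{IL,KS}) that $V_n\to1$ a.s. and
\begin{equation}\label{e:clt}
\sqrt n\,(V_n-1)\tod\sigma_HG,\qquad \sigma_H^2=2c_H^{-2}\sum_{j\in\mathbb Z}\big(\E\,D_1B(0)D_1B(j)\big)^2 .
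\end{equation}
For vectors of multiple Wiener integrals with convergent covariances, componentwise convergence to normal laws implies joint convergence \cite{PT}. Hence $\sqrt n(V_n-1)$ is asymptotically independent of any finite set of values of $B$. Consequently \eqref{e:clt} remains true conditionally on any event of positive probability.

\medskip\noindent\emph{\textbf{Splitting along an interval.}} For $a<b$ let $\phi(t)=(b-a)^{-1}\int_0^t\mathbf 1_{[a,b]}(u)\dd u$. By the spectral representation of fBm, the squared Cameron--Martin norm of $\phi$ is a constant multiple of $\int|\widehat{\phi'}(y)|^2|y|^{2H-1}\dd y$. This integral is finite and equals $C(b-a)^{-2H}$. Therefore
\begin{equation}\label{e:split}
B=B'+\zeta\phi,
\end{equation}
where $\zeta$ is a centered normal variable with variance $c(b-a)^{2H}$, independent of the process $B'$. We call this \emph{splitting $B$ along $[a,b]$}. The processes $B$ and $B'$ have the same increments within $(-\infty,a]$ and within $[b,\infty)$.

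\subsection{Concentration inequality}

Lemma 3.1 of \cite{KS}, which is based on \cite{BNP}, states that for a set $J$ of consecutive indices and $y>0$,
\[
\pr\bigg(\Big|\sum_{k\in J}(Y_{k,m}^2-1)\Big|>y\bigg)\le2\exp\Big(-\frac{3y^2}{32(y+\#J)}\Big).
\]
Let $m_n$ grow at most polynomially and let $L_n\ge\ln n$. Take for $y$ a large multiple of $\sqrt{L_n\ln n}$. A union bound over the at most $m_n^2$ sets $J$ and the Borel--Cantelli lemma give
\begin{equation}\label{e:conc}
\max_{\#J\le L_n}\Big|\sum_{k\in J}(Y_{k,m_n}^2-1)\Big|=O_\omega\big(\sqrt{L_n\ln n}\big).
\end{equation}

\subsection{Pathwise equations}

We use Young's inequality $|\int_s^t(x_u-x_s)\dd w_u|\le C\|x\|_J\|w\|_J|t-s|^{2\beta}$ for $s,t\in J$, and its analogue for two H\"older exponents with sum greater than one. Let $w$ be $\beta$-H\"older on a compact interval $J$. Under $\mathbf{(A)}$, the equation $\mathrm dx=f(x)\dd t+g(x)\dd w$ has a unique $\beta$-H\"older solution on $J$ through each point $(s,y)\in J\times\mathbb R$. Its supremum and H\"older norms are bounded in terms of $|y|$, $|J|$ and $\|w\|_J$. See \cite{Ly,NR}; for $t<s$, reverse time. The solution driven by $B$ through $(s,y)$ is denoted by $X^{s,y}$.

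Let $x$ and $\tilde x$ be solutions driven by $w$ and $w+v$. Then $\mathrm d(\tilde x-x)=(\tilde x-x)\dd A+g(\tilde x)\dd v$, where, with $0/0=0$,
\[
\mathrm dA=\frac{f(\tilde x)-f(x)}{\tilde x-x}\dd t+\Big(\int_0^1g'\big(x+y(\tilde x-x)\big)\dd y\Big)\dd w .
\]
The coefficient of $\mathrm dw$ is $\alpha\beta$-H\"older. So $A$ is well defined, and $\|A\|_J$ is bounded in terms of $|J|$, $\|x\|_J$, $\|\tilde x\|_J$ and $\|w\|_J$. The product rule gives, for all $s,t\in J$,
\begin{equation}\label{e:comp}
\tilde x_t-x_t=e^{A_t-A_s}(\tilde x_s-x_s)+\int_s^te^{A_t-A_u}g(\tilde x_u)\dd v_u .
\end{equation}
In particular, the solution depends continuously, in the supremum norm, on the $\beta$-H\"older driver.

\begin{lemma}\label{l:cross}
If $g(z)=0$ and a solution satisfies $x_s=z$, then
\[
x_t-z=f(z)(t-s)\exp\big(O(|t-s|^\beta)\big),\qquad t\in J,
\]
with a constant bounded in terms of $|z|$, $|J|$ and $\|w\|_J$. Hence a zero $z$ visited by $X$ satisfies $f(z)\ne0$ and is visited at a single time $\tau_z$.
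\end{lemma}

\begin{proof}
Define $A$ as above for the pair consisting of the constant $z$ and $x$. Then $\mathrm d(x-z)=(x-z)\dd A+f(z)\dd t$, so $x_t-z=f(z)\int_s^te^{A_t-A_u}\dd u$. If $X$ visits $z$ and $f(z)=0$, then $X\equiv z$, which contradicts $g(\xi)\ne0$.
\end{proof}

\begin{lemma}\label{l:bilip}
Split $B$ along $[a,b]\subset[0,T]$, fix $B'$, and regard $X=X^\zeta$ as a function of $\zeta$. Let $z$ be a zero of $g$ and $Q>0$. Consider the set of $\zeta\in[-Q,Q]$ such that $|g(X^\zeta)|\ge1/Q$ on $[a,b]$ and $\tau_z(\zeta)\in(b,T]$. On this set $|\tau_z(\zeta)-\tau_z(\zeta')|\asymp|\zeta-\zeta'|$.
\end{lemma}

\begin{proof}
Let $t=\tau_z(\zeta)$. The function $g(X^{\zeta'})$ has constant sign on $[a,b]$, so \eqref{e:comp} with $s=0$ gives $|X^{\zeta'}_t-z|\asymp|\zeta-\zeta'|$. Lemma \ref{l:cross} gives $|X^{\zeta'}_t-z|\asymp|t-\tau_z(\zeta')|$.
\end{proof}

\subsection{Normalized sums}

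Put $w^{(1)}_k=g^2(X_{t_k})$, $w^{(2)}_k=W_{n,k}/(2k_nc_H\eta^{2H})$ and
\[
S^{(l)}_n=\frac1n\sum_{k=1}^{n-1}\frac{(D_hX(t_k))^2}{c_Hh^{2H}w^{(l)}_k}.
\]
Then $\widehat H^{(1)}_n=\varphi_n^{-1}(\varphi_n(H)S^{(1)}_n)$ and $e^{(2)}_n=\ln S^{(2)}_n$. The function $\varphi_n$ is decreasing, and $\ln\varphi_n(x)/(2\ln n)\to-x$ for $x\in[0,1)$. So, along any subsequence,
\begin{equation}\label{e:inv}
\frac{\ln S^{(1)}_n}{2\ln n}\to s\in[0,\infty]\quad\Longrightarrow\quad\widehat H^{(1)}_n\to(H-s)^+ .
\end{equation}

\section{Proof of Theorem \ref{t:nec}}\label{s:first}

Hypothesis $\mathbf{(Z)}$ is not used in this section. Let $\Omega'_\z\supset\Omega_\z$ be the event that $z_1,\dots,z_r$ are the first $r$ zeros visited by $X$ on $[0,T]$. Assume that $\pr(\Omega'_\z)>0$ and write $\tau_i=\tau_{z_i}$. Then $f(z_i)\ne0$, and $g$ has no zeros in a one-sided punctured neighbourhood of $z_i$, on the side from which solutions arrive.

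We need four lemmas. The first says that, for local almost sure statements, the crossing times may be treated as if they were independent of the noise.

\begin{lemma}\label{l:transfer}
{\rm(i)} The law of $\tau=(\tau_1,\dots,\tau_r)$ on $\Omega'_\z$ is absolutely continuous.

{\rm(ii)} Fix $i$. Consider a Borel property of $(s,x)\in(0,T)^r\times C[0,T]$ that depends on $x$ only through its germ at $s_i$. Suppose that $(s,X^{s_i,z_i})$ has this property a.s., for Lebesgue almost every $s$. Then $(\tau,X)$ has it a.s. on $\Omega'_\z$.

{\rm(iii)} Conditionally on any subevent of $\Omega'_\z$ of positive probability,
\[
\big(\sqrt n(V_n-1),\{\tau_1/h\},\dots,\{\tau_r/h\}\big)\tod(\sigma_HG,U_1,\dots,U_r).
\]
\end{lemma}

\begin{proof}
For rational multiples $0=a_1<b_1<a_2<\dots<b_r<a_{r+1}=T$ of $T$, put
\[
F_j=\big\{g(X_t)\ne0\text{ on }[a_m,b_m]\text{ and }\tau_m\in(b_m,a_{m+1}]\text{ for all }m\le j\big\}.
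\]
Countably many events $F_r$ cover $\Omega'_\z$, so it suffices to work on one of them. Let $\Theta$ be the collection of increments of $B$ within the intervals $[b_m,a_{m+1}]$, $m=1,\dots,r$. Let $B^j$ be the process $B'$ obtained by splitting along $[a_j,b_j]$. It determines $\Theta$ and the path of $X$ on $[0,a_j]$. Hence it determines $F_{j-1}$ and, on that event, $\tau_1,\dots,\tau_{j-1}$.

A Lipschitz map preserves null sets. So Lemma \ref{l:bilip}, with $Q=1,2,\dots$, shows that the conditional law of $\tau_j$ on $F_j$ given $B^j$ is absolutely continuous. By Fubini's theorem and induction on $j$, the law of $(\tau,\Theta)$ on $F_r$ is absolutely continuous with respect to $\mathrm{Leb}\otimes\mathrm{Law}(\Theta)$. This proves (i). It also proves (ii), because $X=X^{\tau_i,z_i}$ and, for $s_i\in(b_i,a_{i+1})$, the path of $X^{s_i,z_i}$ on $[b_i,a_{i+1}]$ is a measurable function of $(s_i,\Theta)$.

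For (iii), in view of the conditional form of \eqref{e:clt}, it is enough to show that
\[
\E\Big[\mathbf 1_F\exp\Big(\mathrm iu\sqrt n(V_n-1)+2\pi\mathrm i\sum_{m}q_m\tau_m/h\Big)\Big]\to0
\]
for all $F\subset F_r$, $u\in\mathbb R$ and $q\in\mathbb Z^r\setminus\{0\}$. Let $j$ be the last index with $q_j\ne0$. For the function $\phi$ of $[a_j,b_j]$, at most four of the numbers $D_h\phi(t_k)$ are non-zero, and they are $O(h)$. Thus replacing $B$ by $B^j$ changes $V_n$ by $O_\omega(n^{\eps-1})$. After this replacement the expectation is bounded in modulus by $\E|\E[\mathbf 1_Fe^{2\pi\mathrm iq_j\tau_j/h}\mid B^j]|$. This tends to zero by the Riemann--Lebesgue lemma and dominated convergence.
\end{proof}

The next lemma shows that the second order increment at a crossing is rarely small.

\begin{lemma}\label{l:small}
Let $Z=X^{0,z_i}$. For every $Q>0$ there are $h_0,C>0$ such that, for $0\le v\le h\le h_0$ and $q>0$,
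\[
\pr\bigg(|D_hZ(-v)|\le q\,h^{H-1}\int_{-v-h}^{-v}|g(Z_u)|\dd u,\ \ \|B\|_{[-1,1]}\le Q\bigg)\le Cq .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{l:cross} we can choose $h_0$ so that $g(Z)$ has no zeros on $[-2h_0,0)$ when $\|B\|_{[-1,1]}\le Q$. Split $B$ along $[-v-h,-v]$ and fix $B'$. Write $D(\zeta)=D_hZ(-v)$ and $m(\zeta)=h^{-1}\int_{-v-h}^{-v}|g(Z_u)|\dd u$. The values $Z_{-v}$ and $Z_{h-v}$ do not depend on $\zeta$.

Suppose that the event occurs for both $\zeta$ and $\zeta'$, labelled so that $m(\zeta')\ge m(\zeta)>0$. Formula \eqref{e:comp} with $s=-v$ and $t=-v-h$ gives
\[
c\,|\zeta-\zeta'|\,m(\zeta')\le|D(\zeta)-D(\zeta')|\le2qh^Hm(\zeta'),
\]
where $c>0$ is non-random and depends on $Q$. So the values of $\zeta$ for which the event occurs form a set of diameter at most $2qh^H/c$. The density of $\zeta$ is at most $Ch^{-H}$.
\end{proof}

\begin{lemma}\label{l:count}
Let $\mathcal M$ be a set of $M$ integers in $[N,2N)$, let $I\subset[0,1]$ be an interval, and let $U$ be uniform on $(0,1)$. The number $K$ of $n\in\mathcal M$ with $\{nU\}\in I$ satisfies
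\[
\pr\big(K\le M|I|/2\big)\le C_\eps N^{\eps/2}/(M|I|).
\]
\end{lemma}

\begin{proof}
Clearly $\E K=M|I|$. Given $\{nU\}$, the variable $\{mU\}$ is uniform on $n/\gcd(m,n)$ equally spaced points of the circle. Hence $\pr(\{mU\}\in I,\{nU\}\in I)\le|I|^2+|I|\gcd(m,n)/n$. The sum $\sum_{m\le n}\gcd(m,n)/n$ is at most the number of divisors of $n$, which is $O(n^{\eps/2})$. Thus $\operatorname{Var}K\le C_\eps M|I|N^{\eps/2}$, and Chebyshev's inequality applies.
\end{proof}

\begin{lemma}\label{l:close}
Fix $i\le r$, $\mathcal N\subset\mathbb N$ and $\theta\in(0,1)$. Let $\mathcal D$ be the set of powers of two $N$ for which $\mathcal N\cap[N,2N)$ has at least $N^{\theta+\eps}$ elements. Almost surely on $\Omega'_\z$, for every large $N\in\mathcal D$ there is $n\in\mathcal N\cap[N,2N)$ with the following properties, where $t=h\lfloor\tau_i/h\rfloor$ and $\varrho=TN^{-1-\theta}$:
\begin{align*}
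&\text{\rm(a)}\quad \tfrac12N^{-\theta}\le\{\tau_i/h\}\le N^{-\theta};
&&\text{\rm(b)}\quad \langle\tau_j/h\rangle\ge N^{-\eps}\ \text{ for }j\ne i;\\
&\text{\rm(c)}\quad |D_hX(t)|\ge N^{-\eps}h^{H-1}\int_{t-h}^t|g(X_u)|\dd u;
&&\text{\rm(d)}\quad |g(X_t)|\le\frac{N^\eps}{\varrho}\int_{\tau_i-\varrho}^{\tau_i}|g(X_u)|\dd u .
\end{align*}
\end{lemma}

\begin{proof}
The assertion involves only $\tau$ and the germ of $X$ at $\tau_i$. By Lemma \ref{l:transfer}(ii) we may replace $\tau$ by a uniform point $s\in(0,T)^r$ independent of $B$, and $X$ by $X^{s_i,z_i}$. By stationarity of increments, $\widetilde B=B_{s_i+\cdot}-B_{s_i}$ is an fBm independent of $s$. The process $Z=X^{s_i,z_i}_{s_i+\cdot}$ is the solution through $(0,z_i)$ driven by $\widetilde B$. Let $F=\{\|\widetilde B\|_{[-1,1]}\le Q\}$.

Fix $n\in[N,2N)$ and condition on (a), which has probability $\ell=N^{-\theta}/2$. Property (b) fails with probability at most $2rN^{-\eps}$. By Lemma \ref{l:small}, the probability that $F$ occurs and (c) fails is at most $CN^{-\eps}$. The variable $v=s_i-t$ is independent of $Z$ and uniform on a subinterval of $[0,\varrho]$ of length at least $\varrho/4$. By Markov's inequality given $Z$, property (d) fails with probability at most $4N^{-\eps}$.

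Let $M$ be the number of elements of $\mathcal N\cap[N,2N)$. Let $K$ count those satisfying (a), and let $K'$ count those satisfying (a) but not all of (b)--(d). We have shown that $\E[K'\mathbf 1_F]\le CN^{-\eps}M\ell$. Together with Lemma \ref{l:count}, this gives, for large $N\in\mathcal D$,
\[
\pr(K=K',F)\le\pr(K\le M\ell/2)+\pr(K'>M\ell/2,F)\le CN^{-\eps/2}.
\]
The bound is summable over powers of two. Apply the Borel--Cantelli lemma and let $Q\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:nec}]
\emph{Step 1.} Outside $\Omega^*$ the argument of \cite{KS} applies pathwise. Young's inequality gives $D_hX(t_k)=g(X_{t_k})D_hB(t_k)+O_\omega(h^{2\beta})$, so $S^{(1)}_n=V_n+O_\omega(n^{3\eps-H})\to1$. By \eqref{e:inv}, $\widehat H^{(1)}_n\to H$.

\emph{Step 2.} On $\Omega^*$ the first zero visited is one of the endpoints in the statement. We may therefore work on $\Omega'_\z$ with $r=1$. Put $\theta=1-\eps$ and $\Gamma(y)=\int_{\tau_1-y}^{\tau_1}|g(X_u)|\dd u$. By Lemma \ref{l:cross}, $0<\Gamma(y)\le Cy^2$ for $0<y\le\tau_1$. We claim that, for infinitely many $N=2^j$,
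\begin{equation}\label{e:scale}
\Gamma(TN^{-1-\theta})\le N^{\eps-2\theta}\,\Gamma\big(T/(2N)\big).
\end{equation}
The function $\psi(y)=-\log_2\Gamma(T2^{-y})$ is non-decreasing, and $\psi(y)-2y$ is bounded below. If the claim fails, then $\psi((1+\theta)j)<\psi(j+1)+(2\theta-\eps)j$ for all large $j$. With $j'=\lfloor(1+\theta)j\rfloor-1>j$ we obtain
\[
\psi(j'+1)-2j'\le\psi(j+1)-2j-\eps j+4 .
\]
Iterating $j\mapsto j'$ drives the left-hand side to $-\infty$, which is a contradiction.

\emph{Step 3.} Apply Lemma \ref{l:close} with $\mathcal N=\mathbb N$, so that $\mathcal D$ contains all powers of two. Take a large $N$ satisfying \eqref{e:scale} and the corresponding $n$. Since $0<\tau_1-t\le\varrho$ and $h\ge T/(2N)$,
\[
\int_{t-h}^t|g(X_u)|\dd u\ge\Gamma\big(T/(2N)\big)-\Gamma(\varrho)\ge\tfrac12\Gamma\big(T/(2N)\big).
\]
Also $g(X_t)\ne0$. Now (c), (d) and \eqref{e:scale} give
\[
\frac{|D_hX(t)|}{h^H|g(X_t)|}\ge\frac{\varrho}{2h}N^{2\theta-3\eps}\ge\tfrac12N^{1-4\eps}.
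\]
This single term shows that $S^{(1)}_n\ge cn^{1-8\eps}$ infinitely often. By \eqref{e:inv}, $\liminf\widehat H^{(1)}_n\le H-\frac12+4\eps$. Let $\eps\to0$ along a sequence.

\emph{Step 4.} If an endpoint $z$ is visited, then $(z-\xi)f(z)>0$ by Lemma \ref{l:cross}. Conversely, suppose that $z>\xi$ and $f(z)>0$; the other case is symmetric. Choose $y\in(\xi,z)$ so close to $z$ that the solution of $\dot x=f(x)$ started at $y$ passes $z$ in time less than $T/2$. Let $x$ move linearly from $\xi$ to $y$ on $[0,T/2]$, and then follow this ordinary equation. Then $x_T>z$, and $x$ is the solution driven by the Lipschitz function $w$ with $w_0=0$, $\dot w=(\dot x-f(x))/g(x)$ on $[0,T/2]$ and $\dot w=0$ afterwards.

Piecewise linear functions vanishing at $0$ lie in the Cameron--Martin space, and they approximate $w$ in $\|\cdot\|_{[0,T]}$. So $w$ belongs to the support of $B$ in this norm. By continuity in the driver, $\pr(X_T>z)>0$.
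\end{proof}

\section{Proofs of Theorems \ref{t:as}--\ref{t:trim}}\label{s:rest}

Assume $\mathbf{(Z)}$. Except in the proof of Theorem \ref{t:risk}, we work on $\Omega_\z$. By Lemma \ref{l:transfer}(i), a.s. the times $\tau_i$ lie in $(0,T)$ and belong to none of the grids. By Lemma \ref{l:cross},
\begin{equation}\label{e:g}
|g(X_t)|\asymp\prod_{i=1}^r|t-\tau_i|^{p_i}\ \text{ on }[0,T],\qquad
|g(X_t)|\sim\kappa_i|f(z_i)(t-\tau_i)|^{p_i}\ \text{ as }t\to\tau_i .
\end{equation}
In formulas involving an index $k$, the letter $i$ refers to the crossing time nearest to $t_k$. We put
\[
x_k=|t_k-\tau_i|/h,\qquad d_k=h(1+x_k),\qquad\gamma_i=p_i+H-2 .
\]
We first estimate the numerators, then the denominators, and then the sums.

\begin{lemma}\label{l:rem}
Let $R_\Delta(t)=D_\Delta X(t)-g(X_t)D_\Delta B(t)$. For small $\Delta$, $t\in[\Delta,T-\Delta]$, any $i$ and $d=|t-\tau_i|+\Delta$,
\begin{equation}\label{e:rem}
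|R_\Delta(t)|\le C\big(\Delta^2+d^{p_i-1}\Delta^{1+\beta}+d^{p_i}\Delta^{2\beta}\big).
\end{equation}
If $\gamma_i>0$ and $L$ is fixed, then both $R_\Delta(t)$ and $D_\Delta X(t)$ are equivalent to $f(z_i)f'(z_i)\Delta^2$ as $\Delta\to0$, uniformly in $|t-\tau_i|\le L\Delta$.
\end{lemma}

\begin{proof}
Let $J=[t-\Delta,t+\Delta]$. Young's inequality and \eqref{e:g} give $\|X\|_J\le C(\Delta^{1-\beta}+d^{p_i}+\Delta^\beta\|X\|_J)$. For small $\Delta$ the last term can be absorbed. Since $|X-z_i|\le Cd$ on $J$, we get
\[
\|X\|_J\le C(\Delta^{1-\beta}+d^{p_i}),\qquad\|g(X)\|_J\le Cd^{p_i-1}\|X\|_J .
\]
Now
\[
R_\Delta(t)=\int_t^{t+\Delta}\big(f(X_u)-f(X_{u-\Delta})\big)\dd u+\Big(\int_t^{t+\Delta}-\int_{t-\Delta}^t\Big)\big(g(X_u)-g(X_t)\big)\dd B_u .
\]
In modulus, the first term is at most $C\Delta^{1+\beta}\|X\|_J$ and the second is at most $C\Delta^{2\beta}\|g(X)\|_J$. This proves \eqref{e:rem}.

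Let $d\le(L+1)\Delta$ and $\eps<\gamma_i$. Then the second term and $g(X_t)D_\Delta B(t)$ are $O_\omega(\Delta^{p_i+\beta})=o_\omega(\Delta^2)$. In the first term, use $f(X_u)=f(z_i)+f'(z_i)f(z_i)(u-\tau_i)+o_\omega(\Delta)$ for $u\in J$, which follows from Lemma \ref{l:cross}.
\end{proof}

\begin{lemma}\label{l:den}
We have
\begin{equation}\label{e:den}
\sqrt{w^{(2)}_k}=|g(X_{t_k})|+o_\omega(n^{-1/2})\,d_k^{p_i}+O_\omega\big(hd_k^{p_i-1}+h^{4-2H}\big).
\end{equation}
If $p\le2$, then $w^{(2)}_k\asymp d_k^{2p_i}$. If $l=1$, or if $l=2$ and $p\le2$, then for fixed $L$, uniformly in $x_k\le L$,
\begin{equation}\label{e:denloc}
w^{(l)}_k\sim\kappa_i^2|f(z_i)h|^{2p_i}\,\pi_l(k-\tau_i/h)\qquad\text{whenever }p_i=p.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu_k$ be the measure on $[-1,1]$ with mass $Y^2_{kk_n+j,\,nk_n}/(2k_n)$ at $j/k_n$, $|j|<k_n$. By \eqref{e:conc} and $k_n/(n\ln n)\to\infty$,
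\begin{equation}\label{e:mu}
\mu_k(I)=|I|/2+o_\omega(n^{-1/2})\quad\text{uniformly over intervals }I\subset[-1,1].
\end{equation}
Put $u_k=(\int g^2(X_{t_k+vh})\,\mu_k(\mathrm dv))^{1/2}$. For large $n$ we have $\eta\le h^2$. Minkowski's inequality and \eqref{e:rem} with $\Delta=\eta$ yield
\[
\Big|\sqrt{w^{(2)}_k}-u_k\Big|\le C\big(\eta^{2-H}+d_k^{p_i-1}\eta^{1-\eps}+d_k^{p_i}\eta^{H-2\eps}\big)=O_\omega(h^{4-2H})+o_\omega(n^{-1/2})\,d_k^{p_i}.
\]
By the proof of Lemma \ref{l:rem}, the oscillation of $g(X)$ on $[t_k-h,t_k+h]$ is at most $C(hd_k^{p_i-1}+h^\beta d_k^{p_i})$. Together with \eqref{e:mu}, this gives \eqref{e:den}.

On the quarter of $[t_k-h,t_k+h]$ farthest from $\tau_i$ we have $|t-\tau_i|\ge d_k/2$. So \eqref{e:g} and \eqref{e:mu} imply $u_k\asymp d_k^{p_i}$. If $p\le2$, then $h^{4-2H}=o(h^{p_i})$, and hence $w^{(2)}_k\sim u_k^2$ uniformly in $k$. Relation \eqref{e:denloc} now follows from \eqref{e:g} and \eqref{e:mu}.
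\end{proof}

\begin{lemma}\label{l:sum}
Let $l=1$ and $\delta_n=\min_i\langle\tau_i/h\rangle$, or let $l=2$, $p\le2$ and $\delta_n=1$. Put $\rho_k=R_h(t_k)/\big(h^H(c_Hw^{(l)}_k)^{1/2}\big)$. Then
\begin{gather}
|\rho_k|\le C\delta_n^{-p}\Big(\frac{n^{\gamma_i}+n^\eps}{1+x_k}+n^{2\eps-H}\Big),\label{e:rho}\\
S^{(l)}_n=V_n+\frac1n\sum_k\rho_k^2+o_\omega(n^{-1/2})+\delta_n^{-p}\,O_\omega\big(n^{\gamma^++3\eps-1}+n^{3\eps-H}\big),\label{e:exp}\\
c\,n^{(2\gamma-1)^+}\le S^{(l)}_n\le C+C\delta_n^{-2p}n^{2\gamma^++2\eps-1}.\label{e:two}
\end{gather}
\end{lemma}

\begin{proof}
In both cases $(w^{(l)}_k)^{1/2}\ge c\,\delta_n^pd_k^{p_i}$. For $l=1$ this holds because $x_k/(1+x_k)\ge\delta_n/2$. So \eqref{e:rho} follows from \eqref{e:rem}.

Put $\chi_k=g(X_{t_k})/(w^{(l)}_k)^{1/2}$. Then
\begin{equation}\label{e:S}
S^{(l)}_n=\frac1n\sum_k(\chi_kY_{k,n}+\rho_k)^2,\qquad|\chi_k^2-1|\le\frac{C}{1+x_k}+o_\omega(n^{-1/2}).
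\end{equation}
The bound is trivial for $l=1$, and follows from Lemma \ref{l:den} for $l=2$. Expand the square, and use $Y_{k,n}=O_\omega(n^\eps)$, $V_n\to1$ and $\sum_k(1+x_k)^{-1}\le C\ln n$. This gives \eqref{e:exp}. The upper bound in \eqref{e:two} follows from $S^{(l)}_n\le CV_n+\frac2n\sum\rho_k^2$ and \eqref{e:rho}.

For $t_k\le\tau_1/2$ we have $w_k^{(l)}\asymp1$, so $\chi_k^2\to1$ and $\rho_k\to0$ uniformly. By \eqref{e:conc} with $L_n=n$, these terms alone give $S^{(l)}_n\ge c$. If $\gamma>\frac12$, take the index nearest to a crossing with $p_i=p$. There $|D_hX(t_k)|\ge ch^2$ by Lemma \ref{l:rem}, and $0<w^{(l)}_k\le Ch^{2p}$. Hence $S^{(l)}_n\ge cn^{2\gamma-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:as}]
(i) Put $s(\theta)=(\gamma^++p\theta-\frac12)^+$. By \eqref{e:inv}, it suffices to show that the limit points of $\ln S^{(1)}_n/(2\ln n)$ along $\mathcal N$ form the interval $[s(0),s(\nu)]$.

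The series $\sum_{n\in\mathcal N}n^{-\nu-\eps}$ converges. So for almost every real $y$ we have $\langle ny\rangle\ge n^{-\nu-\eps}$ for all large $n\in\mathcal N$. By Lemma \ref{l:transfer}(i), a.s. $\delta_n\ge n^{-\nu-\eps}$ for all large $n\in\mathcal N$. By \eqref{e:two}, all limit points lie in $[s(0),s(\nu)]$. This settles the case $\nu=0$.

Let $0<\theta<\nu$ and $\eps<\min(\theta,\nu-\theta)$. The set $\mathcal D$ of Lemma \ref{l:close} is infinite, since otherwise $\nu\le\theta+\eps$. Apply that lemma to a crossing with $p_i=p$. For the resulting integers $n$, properties (a) and (b) give $\delta_n\ge N^{-\theta}/2$, and (a) gives $|g(X_t)|\asymp(hN^{-\theta})^p$. Property (c) and \eqref{e:g} give $|D_hX(t)|\ge cN^{-\eps}h^{H+p}$. If $\gamma>0$, Lemma \ref{l:rem} gives the better bound $|D_hX(t)|\ge ch^2=ch^{H+p-\gamma}$. Using this single term together with \eqref{e:two}, we obtain
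\[
c\,n^{2s(\theta)-2\eps}\le S^{(1)}_n\le C\,n^{2s(\theta)+2\eps}.
\]
So there is a limit point within $\eps$ of $s(\theta)$. Almost surely this holds for all rational $\theta$ and $\eps$ as above. The set of limit points is closed, so it is the whole interval.

(ii) Recall that $\widehat H^{(2)}_n-H=\ln S^{(2)}_n/(2\ln k_n)$. For $p\le2$ the assertion follows from \eqref{e:two}. For $p>2$, take the index nearest to a crossing with $p_i=p$. Lemma \ref{l:rem} with $\Delta=h$ and $\Delta=\eta$ gives $|D_hX(t_k)|\ge ch^2$ and $w_k^{(2)}>0$. By \eqref{e:den}, $w^{(2)}_k\le Ch^4$. Hence $S^{(2)}_n\ge cn^{2H-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:law}]
The symbols $O_P$, $o_P$ refer to $\pr_\z$. The assertions for $l=2$ concern $\gamma\le\frac12$, which implies $p<2$. So Lemma \ref{l:sum} applies in all cases. By Lemma \ref{l:transfer}(iii), $\delta_n^{-1}=O_P(1)$. If $\gamma\le0$, then \eqref{e:rho} and \eqref{e:exp} give $S^{(l)}_n=V_n+o_P(n^{-1/2})$.

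Let $\gamma>0$ and $3\eps<\gamma$. By \eqref{e:rho}, the indices with $p_i<p$ or $x_k>L$ contribute at most $C\delta_n^{-2p}(L^{-1}+o(1))$ to $n^{-2\gamma}\sum\rho_k^2$. For the remaining indices, Lemma \ref{l:rem} and \eqref{e:denloc} give
\[
n^{-2\gamma}\rho_k^2\sim\lambda_i/\pi_l(k-\tau_i/h).
\]
Let $\Lambda_n^{(l)}$ be defined as $\Lambda^{(l)}$, with $\{\tau_i/h\}$ in place of $U_i$. Letting $n\to\infty$ and then $L\to\infty$, we obtain from \eqref{e:exp}
\[
S^{(l)}_n=V_n+n^{2\gamma-1}\big(\Lambda^{(l)}_n+o_P(1)\big)+o_P(n^{-1/2}).
\]
By Lemma \ref{l:transfer}(iii) and the continuous mapping theorem, $(\sqrt n(V_n-1),\Lambda^{(l)}_n)\tod(\sigma_HG,\Lambda^{(l)})$. Comparing $n^{2\gamma-1}$ with $n^{-1/2}$ and with $1$ gives the four limits, with $\ln S^{(l)}_n$ in place of $e^{(l)}_n$.

For $l=2$ these two quantities coincide. For $l=1$ and $\gamma\le\frac12$ we have $\ln S^{(1)}_n=O_P(1)$, so $\widehat H^{(1)}_n\to H$ in probability. The mean value theorem for $\ln\varphi_n$ then gives
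\[
\ln S^{(1)}_n=2\big(H-\widehat H^{(1)}_n\big)\big(\ln n+O_P(1)\big)=e^{(1)}_n\big(1+o_P(1)\big).
\]
If $\gamma>\frac12$, then $\ln S^{(1)}_n/(2\ln n)\to\gamma-\frac12$ in probability. The last assertion follows from \eqref{e:inv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:risk}]
Let $z=z_i$ with $p_i=p$. There is $b>0$ such that, with positive probability, $g(X)\ne0$ on $[0,b]$ and $\tau_z<T$. Split $B$ along $[0,b]$. By Lemma \ref{l:cross}, $\tau_z<T$ means that $(X_T-z)(\xi-z)<0$. So, for fixed $B'$, the values of $\zeta$ for which this event occurs form an open set. On this set $\tau_z$ is locally bi-Lipschitz by Lemma \ref{l:bilip}. Whenever the set is non-empty, the conditional law of $\tau_z$ therefore dominates a positive multiple of Lebesgue measure on some interval. By countability, there are a closed interval $J\subset(b,T)$, a constant $c_0>0$ and an event $F\in\sigma(B')$ with $\pr(F)>0$ such that
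\[
\pr(\tau_z\in\mathrm ds\mid B')\ge c_0\mathbf 1_J(s)\dd s\quad\text{on }F.
\]
For $s\in J$ put $t=h\lfloor s/h\rfloor$, and let $F_n(s)$ be the event
\[
\big(D_hX^{s,z}(t)\big)^2\ge2nc_Hh^{2H}g^2(X^{s,z}_t)>0 .
\]
For large $n$ it belongs to $\sigma(B')$. Since $X=X^{\tau_z,z}$,
\[
\pr\big(S^{(1)}_n\ge2\big)\ge c_0\int_J\pr\big(F\cap F_n(s)\big)\dd s .
\]
In Lemma \ref{l:small}, choose $Q$ large and then $q$ small. By stationarity of increments and Lemma \ref{l:cross}, for large $n$ and each $s\in J$ off the grid, with probability at least $1-\pr(F)/2$,
\[
|D_hX^{s,z}(t)|\ge c_1h^{H+p},\qquad0<|g(X^{s,z}_t)|\le C_1\big(h\{s/h\}\big)^p .
\]
Here $c_1,C_1$ are non-random and do not depend on $s$ or $n$. Hence $\pr(F\cap F_n(s))\ge\pr(F)/2$ whenever $0<\{s/h\}\le c_2n^{-1/(2p)}$, for a suitable $c_2>0$. The measure of such $s\in J$ is equivalent to $c_2|J|n^{-1/(2p)}$. Thus $\pr(S^{(1)}_n\ge2)\ge cn^{-1/(2p)}$.

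Finally, $\varphi_n(H-\frac1{4\ln n})/\varphi_n(H)\to e^{1/2}<2$. So for large $n$ the inequality $S^{(1)}_n\ge2$ forces $H-\widehat H^{(1)}_n\ge1/(4\ln n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:trim}]
Relations \eqref{e:rem} and \eqref{e:den} were proved without the condition on $f'$. For both $l$ we have $(w^{(l)}_k)^{1/2}=|g(X_{t_k})|+o_\omega(n^{-1/2})$. So the index nearest to each crossing is small, and by \eqref{e:g} every small index satisfies $|t_k-\tau_i|\le Ce^{-\sqrt{\ln n}/(2p)}=o_\omega(\ln^{-2}n)$. For large $n$ the discarded indices therefore form $r$ blocks, each of length at most $3n/\ln^2n$, and $|g(X_{t_k})|\asymp d_k^{p_i}\ge c\ln^{-2p}n$ on $I_n$.

Define $\chi_k$ and $\rho_k$ as before. On $I_n$, relations \eqref{e:den} and \eqref{e:rem} give $\chi_k^2=1+o_\omega(n^{-1/2})$ and $\rho_k=O_\omega(n^{2\eps-H}\ln^{2p}n)$. By \eqref{e:conc}, the sum of $Y_{k,n}^2-1$ over the discarded blocks is $O_\omega(\sqrt{n/\ln n})$. Hence
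\[
\sum_{k\in I_n}\big((\chi_kY_{k,n}+\rho_k)^2-1\big)=n(V_n-1)+o_\omega(\sqrt n).
\]
Since $\#I_n/n\to1$, the trimmed version of $S^{(l)}_n$ tends to $1$ a.s. and satisfies \eqref{e:clt} under $\pr_\z$. We pass to the estimators by \eqref{e:inv} and as in the proof of Theorem \ref{t:law}.
\end{proof}

\section{Examples}\label{s:ex}

The first example is a linear equation with a simple zero. The second runs through all the regimes of Theorem \ref{t:law}.

\subsection{Example 1}

The equation $\mathrm dX_t=\mu\dd t+\sigma X_t\dd B_t$, with $\sigma\ne0$ and $X_0=\xi\ne0$, has the solution
\[
X_t=e^{\sigma B_t}\Big(\xi+\mu\int_0^te^{-\sigma B_s}\dd s\Big).
\]
In \cite{BL} it is assumed that $\xi$ and $\mu$ have the same sign. Suppose instead that $\xi\mu<0$. Then $\pr(\Omega^*)>0$ for every $T$, and $\mathbf{(Z)}$ holds with $r=1$, $z_1=0$ and $p=1$.

Conditionally on $\Omega^*$, both estimators have the same normal limit as under \eqref{e:nondeg}. Nevertheless, on $\Omega^*$ the limit points of $\widehat H^{(1)}_n$ a.s. fill $[H-\frac12,H]$. In particular, this estimator falls below $\frac12$ infinitely often. The same holds when $n$ runs through the primes, for which $\nu=1$. Along $n=\lfloor j^a\rfloor$, $a\ge1$, we have $\nu=1/a$, so $\widehat H^{(1)}_n$ is strongly consistent if and only if $a\ge2$. The estimator $\widehat H^{(2)}_n$, which does not use $g$, is strongly consistent along all integers.

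\subsection{Example 2}

Consider
\[
\mathrm dX_t=(1-X_t)\dd t+\frac{|X_t|^p}{1+X_t^2}\dd B_t,\qquad X_0=\xi<0,\qquad\frac1H<p\le2 .
\]
Hypothesis $\mathbf{(A)}$ holds with $\alpha=p-1$. By Theorem \ref{t:nec}, $\mathbf{(Z)}$ holds with $r=1$ and $z_1=0$, and $\lambda_1=c_H^{-1}T^{-2\gamma}$. All statements below are conditional on $\Omega^*$.

If $H=\frac34$, both estimators keep their normal limit for $\frac43<p<\frac32$. For $\frac32\le p\le\frac74$ they are weakly consistent, with the other limits of Theorem \ref{t:law}. For $p>\frac74$ they are inconsistent.

If $p=2$, the coefficients are analytic and every $H\in(\frac12,1)$ is allowed. Then $\widehat H^{(1)}_n\to\frac12$ in probability, so that a single passage through the origin makes the estimator report Brownian noise. Its limit points a.s. fill $[0,\frac12]$. With $k_n=n^2$, the second estimator errs in the opposite direction: $\widehat H^{(2)}_n\to\frac32H-\frac14$ a.s. The trimmed estimators of Theorem \ref{t:trim} are strongly consistent and asymptotically normal in all these cases.

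\end{document}
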